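# Aliasing Determines Whether $m\times2$ Cross Validation Can Estimate Its Own Variance

Claude

*Autonomous unpublished manuscript*

**The variance of an $m\times2$ cross-validated estimator has no universally unbiased estimator. This letter asks which partitions allow it to be estimated within a constant factor. We seek a nonnegative function of the observed losses whose expectation lies between the true variance and $C$ times the true variance, for every algorithm and every distribution. The numbers of overlapping samples do not decide the answer. For balanced partitions of $n\ge4m$ samples, such an estimator exists if and only if the partitions, read as two-level factors, have a main-effect contrast aliased with two-factor interactions. Random partitions fail this condition with probability tending to one. When it holds, the best factor of a quadratic estimator is $m(1+4s)(1+O(m/n))$, where $s\ge1/(m-1)$ is an explicit index of the aliasing. On saturated orthogonal arrays, a block jackknife that needs no further training attains the optimum $m(m+3)/(m-1)$ up to the same correction. No estimator, quadratic or not, does better than $m+1$ on balanced partitions. For blocked $3\times2$ cross validation, the best factor over all estimators is exactly 9 at every sample size.**

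## 1 Introduction

Repeated two-fold cross validation is a standard tool for comparing learning algorithms (Dietterich, 1998; Alpaydin, 1999). Wang, Wang, Jia, and Li (2014) and Wang, Wang, Li, Yang, and Yang (2017) replaced its random partitions by designed ones, in which training sets from different partitions share $n/4$ samples. The resulting scheme is balanced block-regularized $m\times2$ cross validation (balanced $m\times2$ BCV). Like McCarthy (1976), they built the partitions from orthogonal arrays.

Inference also requires a variance estimator, and a universally unbiased one is not available (Nadeau & Bengio, 2003; Bengio & Grandvalet, 2004; Wang et al., 2017, theorem 3). The unbiased estimator of Fuchs, Hornung, De Bin, and Boulesteix (2013) needs training sets smaller than $n/2$. Wang et al. (2017) gave three estimators that are conservative when two unknown correlations lie in certain regions.

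Guarantees for arbitrary algorithms are recent. Du, Liu, Li, and Guo (2026) found the sharp factor by which the naive standard error of repeated $K$-fold cross validation can be too small. The closest work is by Luo, Cheng, Cremers, and Meng (2026), who studied nonnegative estimators that are conservative for all symmetric algorithms. They determined how much these must overestimate on a subclass of additive losses, and removed the excess on that subclass with one extra fit. Both papers measure deviations from the random average risk of the fitted models. Their bounds are one-sided over all algorithms, or two-sided on a subclass.

Here we require a two-sided bound over all algorithms for the variance itself, and we ask which partitions permit one. The following example shows what is at stake.

**Example 1.** Divide the data into eight equal blocks, indexed by the rows of $OA(8,2^7)$. Form one $3\times2$ scheme from the columns $a,b,ab$ and another from the columns $a,b,c$. Both are balanced, so they have the same variance for every algorithm. The first admits a nonnegative variance estimator whose expectation is always between 1 and 9 times the truth, and 9 cannot be improved. The second admits no such estimator, whatever constant replaces 9.

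The difference is the relation $a\cdot b=ab$. Such aliasing is usually regarded as a defect of a fractional factorial design (Wu & Hamada, 2011). In cross validation, it is what makes the variance estimable.

After the definitions in section 2, section 3 proves that aliasing is necessary, and section 4 proves that it is sufficient. Section 5 gives lower bounds for the factor. Section 6 treats the choice of partitions, and section 7 concludes.

## 2 Notations and Definitions

Let $z_1,\dots,z_n$ be independent samples from a distribution $\mathcal P$, with $n$ even. For $u,v\in\mathbb R^n$, write $\langle u,v\rangle=n^{-1}\sum_ju(j)v(j)$. Products of vectors are taken coordinatewise.

**Definition 1.** *A problem consists of $\mathcal P$ and a square-integrable real function $\ell(D;z)$ of a training set $D$ of size $n/2$ and a test sample $z$, symmetric in the elements of $D$. Its generalization error is $\mu=E\ell$.*

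The function $\ell$ is the loss of an algorithm or the difference between the losses of two algorithms. Every such function is a difference of two squared losses: let the response be zero and predict the square roots of the positive and negative parts of $\ell$.

**Definition 2.** *A partition set $\mathbb S$ is a list of linearly independent vectors $\varepsilon_1,\dots,\varepsilon_m\in\{\pm1\}^n$ with $\langle\varepsilon_k,1\rangle=0$. It is balanced if $\langle\varepsilon_k,\varepsilon_l\rangle=0$ for $k\ne l$, that is, if all overlaps equal $n/4$. The loss table $e$ has entries*
$$e_k(j)=\ell\big((z_i:\varepsilon_k(i)\ne\varepsilon_k(j));\,z_j\big).$$
*The two-fold estimators are $\hat\mu^{(k)}=\langle e_k,1\rangle$. Their average is $\hat\mu$, and $V=\operatorname{Var}(\hat\mu)$ is its variance for the given $\mathbb S$.*

**Definition 3.** *A variance estimator is a measurable function $\hat V\ge0$ of the loss table. It has factor $C$ if*
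$$V\le E\hat V\le CV\quad\text{for every problem.}\tag{2.1}$$
*Let $F(\mathbb S)$ be the infimum of the attainable factors, and let $F_2(\mathbb S)$ be the infimum over positive semidefinite quadratic forms $\hat V$. An empty infimum is $\infty$.*

**Definition 4.** *An alias relation is a pair $(Q,c)$, with $Q$ a symmetric $m\times m$ matrix with zero diagonal and $c\in\mathbb R^m$, such that*
$$\sum_{k,l}Q_{kl}\,\varepsilon_k\varepsilon_l-\sum_kc_k\varepsilon_k\quad\text{is a constant vector.}\tag{2.2}$$
*The alias index $s=s(\mathbb S)$ is the minimum of $\|Q\|^2=\sum_{k,l}Q_{kl}^2$ over relations with $|c|=1$. If every relation has $c=0$, then $s=\infty$ and $\mathbb S$ is called unaliased. The contrast of a relation is*
$$T_{Q,c}=\sum_k\langle\lambda_k,e_k\rangle,\qquad\lambda_k=\varepsilon_k\Big(2\sum_lQ_{kl}\varepsilon_l-c_k\Big).\tag{2.3}$$

By equation 2.2,
$$\sum_k\lambda_k=\sum_kc_k\varepsilon_k+\text{constant}.\tag{2.4}$$
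For a balanced set, taking means shows that the constants in equations 2.2 and 2.4 are zero.

**Remark 1.** Let $\xi_j=(\varepsilon_1(j),\dots,\varepsilon_m(j))^\top$ be the sign pattern of sample $j$. If all $2^m$ patterns occur, then $\mathbb S$ is unaliased, because distinct multilinear monomials are linearly independent on $\{\pm1\}^m$. This always happens for $m\le2$. For a fixed number of independent random partitions, it happens with probability tending to one as $n\to\infty$.

**Remark 2.** In a balanced set with $m=3$, the pattern $(x_1,x_2,x_3)$ has frequency $(1+\langle\varepsilon_1\varepsilon_2,\varepsilon_3\rangle x_1x_2x_3)/8$. Hence the set is aliased exactly when $\varepsilon_3=\pm\varepsilon_1\varepsilon_2$. This is the blocked $3\times2$ scheme of Wang et al. (2014). Its relations are given by $(c_1,c_2,c_3)=\pm2(Q_{23},Q_{13},Q_{12})$, so all of them satisfy $\|Q\|^2=|c|^2/2$, and $s=1/2$.

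## 3 Theoretical Analysis of Unaliased Partition Sets

Some problems have fluctuating losses but $V=0$. Let $\mathcal N$ be the linear space of tables
$$e_k(j)=\sum_{i:\,\varepsilon_k(i)\ne\varepsilon_k(j)}M_{ij},\qquad M^\top=-M.$$

**Lemma 1.** *An estimator with a finite factor vanishes on $\theta+\mathcal N$ for every constant $\theta$.*

**Proof.** Let $\mathcal P$ be uniform on $\{1,\dots,n\}$, and let $\ell(D;z)=\theta+\sum_{z'\in D}M_{z'z}$. In each two-fold estimator, every separated pair appears once in each order. Thus $\hat\mu=\theta$ for every sample, and $E\hat V=0$. The sample $z_j=j$, $j=1,\dots,n$, has positive probability and produces the given table. ∎

**Lemma 2.** *A linear function of the table vanishes on $\mathcal N$ if and only if it equals $T_{Q,c}+\sum_kh_k\hat\mu^{(k)}$ for an alias relation $(Q,c)$ and some $h\in\mathbb R^m$.*

**Proof.** Write the function as $\sum_k\langle\lambda_k,e_k\rangle$, and let $v_j\in\mathbb R^m$ have entries $\varepsilon_k(j)\lambda_k(j)$. Its value on the table generated by $M$ is $(2n)^{-1}\sum_{i,j}M_{ij}\,v_j^\top(\xi_j-\xi_i)$. This is zero for all antisymmetric $M$ if and only if
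$$(\xi_j-\xi_i)^\top(v_j+v_i)=0\quad\text{for all }i,j.\tag{3.1}$$

Multiply equation 3.1 by $\xi_i$ and sum over $i$. Since $\sum_i\xi_i=0$ and $\Gamma=\sum_i\xi_i\xi_i^\top$ is invertible, we obtain
$$v_j=2Q\xi_j-c,\qquad\text{where }2\Gamma Q=\sum_i\xi_iv_i^\top$$
and $c$ does not depend on $j$. Substituting the first equality into the second gives $\Gamma Q=\Gamma Q^\top$, so $Q$ is symmetric.

For any symmetric $Q$ and $v_j=2Q\xi_j-c$, equation 3.1 says precisely that $\xi_j^\top Q\xi_j-c^\top\xi_j$ does not depend on $j$. The diagonal of $Q$ does not affect this condition, and it contributes $\sum_k2Q_{kk}\hat\mu^{(k)}$ to the function. The off-diagonal part and $c$ form an alias relation. ∎

**Theorem 1.** *If $\mathbb S$ is unaliased, whether balanced or not, then $F(\mathbb S)=\infty$.*

**Proof.** Consider a table $e_k(j)=b_j$ with $\sum_jb_j=0$. Every $\hat\mu^{(k)}$ vanishes on it, and by equation 2.4, so does every $T_{Q,0}$. There are no other relations, so lemma 2 places the table in $\mathcal N$. By lemma 1, an estimator with a finite factor therefore vanishes on every table with identical rows.

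A fixed classifier with error rate $1/2$ produces only such tables. It has $E\hat V=0$ and $V=1/(4n)$, contradicting equation 2.1. ∎

## 4 Estimation of $\operatorname{Var}(\hat\mu)$ on Aliased Partition Sets

From now on, $\mathbb S$ is balanced and aliased, so $m\ge3$. Put $q=n/4$, $u_j=\binom qj$, and $\bar u_j=\binom{2q}j$.

**Lemma 3.** *The alias index satisfies $s\ge1/(m-1)$.*

**Proof.** Take a relation with $|c|=1$. Put $\chi=\sum_kc_k\varepsilon_k$ and $\psi_k=\varepsilon_k\sum_lQ_{kl}\varepsilon_l$. Then $\sum_k\psi_k=\chi$, $\langle\psi_k,\varepsilon_k\rangle=0$, and $\sum_k\langle\psi_k,\psi_k\rangle=\|Q\|^2$. The Cauchy-Schwarz inequality gives
$$1=\sum_k\langle\psi_k,\chi-c_k\varepsilon_k\rangle\le\|Q\|\Big(\sum_k(1-c_k^2)\Big)^{1/2}=\|Q\|\sqrt{m-1}.\qquad∎$$

To compute covariances, we use the decomposition of Hoeffding (1948), with the training and test roles separated as in O'Connell and Speiser (2026):
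$$\ell(D;z)=\mu+\sum_{d\ge1}\Big[\sum_{U\subseteq D,\,|U|=d}a_d(U)+\sum_{U\subseteq D,\,|U|=d-1}b_d(U;z)\Big].\tag{4.1}$$
Each kernel has mean zero in each argument and is symmetric in its training arguments. Let $b_d'$ be $b_d$ with its test argument exchanged with one training argument. Define
$$\begin{aligned}
w&=\sum_d\bar u_dEa_d^2,&\bar p&=\sum_d\bar u_{d-1}Eb_d^2,&g&=2Ea_1b_1+Eb_2b_2',\\
\omega&=\sum_du_dEa_d^2,&p&=\sum_du_{d-1}Eb_d^2,&t&=\sum_du_{d-1}Ea_db_d,\qquad\delta=\sum_{d\ge2}u_{d-2}Eb_db_d'.
\end{aligned}$$
In the notation of Wang et al. (2017, lemma 1), $p=\sigma^2-\omega$, $t=\tau-\omega$, and $\delta=\omega+\gamma-2\tau$. We make no assumption on the sign of $\delta$.

Let $I_k=(1-\varepsilon_k(i)\varepsilon_k(j))/2$ indicate that partition $k$ separates $i$ and $j$. Terms of equation 4.1 on different index sets are uncorrelated. Counting the common index sets gives
$$\operatorname{Cov}(e_k(i),e_l(j))=\begin{cases}w(1-I_k)+gI_k+\bar p\,\mathbf 1_{i=j},&k=l,\\ \omega+t(I_k+I_l)+\delta I_kI_l+p\,\mathbf 1_{i=j},&k\ne l.\end{cases}\tag{4.2}$$

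**Lemma 4.** *For any table with covariances of the form 4.2, put*
$$V_1=\frac{w+g}2+\frac{\bar p}n,\quad f=\omega+t+\frac\delta4+\frac pn,\quad J=V_1+2t+\delta-g,\quad K=\frac{\bar p-p}q+\delta.$$
*Then the following hold:*

*i. $\operatorname{Var}(\hat\mu^{(k)})=V_1$ and $\operatorname{Cov}(\hat\mu^{(k)},\hat\mu^{(l)})=f$ for $k\ne l$. Hence $mV=V_1+(m-1)f$.*

*ii. Every $T_{Q,c}$ is uncorrelated with every $\hat\mu^{(k)}$, and $\operatorname{Var}(T_{Q,c})=J|c|^2+K\|Q\|^2$.*

**Proof.** By equation 4.2, the covariance of $\langle u,e_k\rangle$ and $\langle v,e_k\rangle$ is
$$\frac{\bar p}n\langle u,v\rangle+\frac{w+g}2\langle u,1\rangle\langle v,1\rangle+\frac{w-g}2\langle u,\varepsilon_k\rangle\langle v,\varepsilon_k\rangle.$$
For $k\ne l$, the covariance of $\langle u,e_k\rangle$ and $\langle v,e_l\rangle$ is
$$\frac pn\langle u,v\rangle+\Big(\omega+t+\frac\delta4\Big)\langle u,1\rangle\langle v,1\rangle-\frac{2t+\delta}4\sum_{r\in\{k,l\}}\langle u,\varepsilon_r\rangle\langle v,\varepsilon_r\rangle+\frac\delta4\langle u,\varepsilon_k\varepsilon_l\rangle\langle v,\varepsilon_k\varepsilon_l\rangle.$$
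Taking $u=v=1$ proves part i.

Balance and equation 2.4 give
$$\langle\lambda_k,1\rangle=0,\qquad\langle\lambda_k,\varepsilon_k\rangle=-c_k,\qquad\sum_{l:\,l\ne k}\langle\lambda_l,\varepsilon_k\rangle=2c_k,\qquad\langle\lambda_k,\varepsilon_k\varepsilon_l\rangle=2Q_{kl},$$
$$\sum_k\langle\lambda_k,\lambda_k\rangle=|c|^2+4\|Q\|^2,\qquad\sum_{k\ne l}\langle\lambda_k,\lambda_l\rangle=-4\|Q\|^2.$$
With $u=\lambda_k$ and $v=1$, every term of the covariances vanishes. With $u=\lambda_k$ and $v=\lambda_l$, summation over $k,l$ yields
$$\frac{\bar p}n\big(|c|^2+4\|Q\|^2\big)+\frac{w-g}2|c|^2-\frac{4p}n\|Q\|^2+(2t+\delta)|c|^2+\delta\|Q\|^2,$$
which is the variance in part ii. ∎

The alias relations form a linear space on which $\|Q\|^2-s|c|^2$ is positive semidefinite. The zeros of this form are a subspace of some dimension $\nu\ge1$, and on that subspace $c$ determines $Q$.

**Definition 5.** *Choose a basis of this subspace whose $c$ parts are orthonormal, and let $T_1,\dots,T_\nu$ be its contrasts. The alias estimator is $\hat V_A=\nu^{-1}\sum_rT_r^2$.*

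The $T_r$ have mean zero. By lemma 4 and polarization, they are uncorrelated and have common variance
$$E\hat V_A=J+sK.\tag{4.3}$$

**Theorem 2.** *For every problem, $E\hat V_A\ge V$, with equality when equation 4.1 has only terms of order one. If $n\ge4m$, then also*
$$E\hat V_A\le m(1+4s)\,\frac{n+4}{n+4-4m}\,V.\tag{4.4}$$
*If $m=3$, then $E\hat V_A\le9V$ for every $n$.*

The proof is given in the appendix.

**Remark 3.** Consider $\ell(D;z)=\phi(z)+\frac2n\sum_{z'\in D}\phi(z')$ with $\operatorname{Var}\phi(z)>0$, an example due to Du et al. (2026). All $2m$ hold-out estimators coincide, so the three estimators of Wang et al. (2017) are identically zero although $V>0$. The alias estimator is exactly unbiased here.

**Corollary 1.** *Fix $m$ and $\nu$, and take a sequence of problems with $n\to\infty$ and $V>0$. Divide each coordinate of $(\hat\mu-\mu,T_1,\dots,T_\nu)$ by its standard deviation. If the resulting vectors have a normal limit and uniformly integrable squares, then*
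$$\liminf\Pr\big(|\hat\mu-\mu|\le t_{\nu,1-\alpha/2}\,\hat V_A^{1/2}\big)\ge1-\alpha.$$

**Proof.** By lemma 4, the limit has identity covariance. Hence $(E\hat V_A/V)^{1/2}(\hat\mu-\mu)/\hat V_A^{1/2}$ tends to Student's $t_\nu$. By theorem 2, $E\hat V_A/V\ge1$. ∎

## 5 Comparison with All Other Estimators

The lower bounds use gaussian loss tables. Let $\Theta$, $X_j$, $Y_D$, $Z_{D,j}$, $G_{ij}=G_{ji}$, and $M_{ij}=-M_{ji}$ be standard normal variables, independent apart from the stated symmetries, with $M_{ii}=0$. With $D$ denoting the set of training indices of entry $(k,j)$, put
$$e_k(j)=\alpha_1X_j+\alpha_2Y_D+\alpha_3Z_{D,j}+\alpha_4\sum_{i\in D}G_{ij}+\alpha_5\sum_{\{i,i'\}\subseteq D}G_{ii'}+L\Big(\Theta+\sum_{i\in D}M_{ij}\Big).\tag{5.1}$$
Let $v=\operatorname{Var}(\hat\mu\mid\Theta)$. This does not depend on $L$.

**Lemma 5.** *If $\hat V$ has factor $C$, then $v\le E\hat V(e)\le Cv$ for every table of the form 5.1.*

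**Proof.** Let $\mathcal P$ be uniform on $\{1,\dots,N\}$. Index the normal variables by sample values and multisets of values instead of by sample indices. For each realization of these variables, equation 5.1 defines a problem. Apply equation 2.1 to it and average over the realizations.

Given the pattern of ties among $z_1,\dots,z_n$, the law of the table does not depend on $N$. Without ties, it is the law of equation 5.1. The conditional mean of $\hat V$ is finite for each pattern, by the upper inequality with $N=n$. Thus the average of $E\hat V$ tends to $E\hat V(e)$ as $N\to\infty$.

The average of $V$ is $\frac12E(\hat\mu-\hat\mu')^2$, where $\hat\mu'$ is computed from an independent sample. The same argument, applied to all $2n$ values, shows that this tends to $v$. ∎

For $L=0$, the table has covariances of the form 4.2. Its first three terms contribute $\bar p=p=\alpha_1^2$, $w=\alpha_2^2$, and $\bar p=\alpha_3^2$, respectively. The $G$ terms act like kernels of order two with $Ea_2^2=\alpha_5^2$, $Ea_2b_2=\alpha_4\alpha_5$, and $Eb_2^2=Eb_2b_2'=\alpha_4^2$. Put $W=V_1-f$ and $\beta=1-1/m$. Lemma 4 then gives Table 1, whose rows add.

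Table 1: Contributions of the Terms of Equation 5.1.

| Term | $W$ | $K$ | $J$ | $v$ |
|---|---|---|---|---|
| $\alpha_1^2=nx$ | $0$ | $0$ | $x$ | $x$ |
| $\alpha_2^2=2x$ | $x$ | $0$ | $x$ | $x/m$ |
| $\alpha_3^2=nx$ | $x$ | $4x$ | $x$ | $x/m$ |
| $\alpha_4=1,\ \alpha_5=y/q$ | $(1-y)^2/2$ | $2$ | $(1+y)^2-y^2/(2q)$ | $J-2y-\beta W$ |

Call a linear function of the table *invariant* if it vanishes on $\mathcal N$ and on constant tables. By lemmas 2 and 4, the invariant functions are $T_{Q,c}+\sum_kh_k\hat\mu^{(k)}$ with $\sum_kh_k=0$, and their variance is
$$J|c|^2+K\|Q\|^2+W|h|^2.\tag{5.2}$$
The next lemma uses the diffuse-prior idea familiar from the Hunt-Stein theorem.

**Lemma 6.** *Suppose that two tables of the form 5.1, with values $v_1$ and $v_2>0$ of $v$, give each nonzero invariant function the same positive variance. Then $F(\mathbb S)\ge v_1/v_2$.*

**Proof.** We may give both tables the same $L$. Their covariance matrices are $A_i=\Sigma_i+L^2\Sigma_0$, where the kernel of $\Sigma_0$ is the space of invariant functions. Fix $\rho>1$. The forms $\rho\Sigma_2-\Sigma_1$ and $\rho\Sigma_1-\Sigma_2$ are positive definite on that kernel. They become positive definite everywhere after $(\rho-1)L^2\Sigma_0$ is added, provided $L$ is large. Then $A_1$ is nonsingular and
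$$A_1\preceq\rho A_2\preceq\rho^2A_1.$$
The density of $N(0,A_1)$ is therefore at most $\rho^{mn}$ times that of $N(0,\rho A_2)$. The latter is the law of the second table multiplied by $\sqrt\rho$. If $\hat V\ge0$ has factor $C$, lemma 5 gives $v_1\le\rho^{mn+1}Cv_2$. Let $\rho\downarrow1$. ∎

**Theorem 3.** *For a balanced, aliased partition set, the following hold:*

*i. $F_2(\mathbb S)\ge m(1+4s)$.*

*ii. $F(\mathbb S)\ge m+1$.*

*iii. If $m=3$, then $F(\mathbb S)=F_2(\mathbb S)=9$.*

**Proof.** For part i, write a positive semidefinite form with factor $C$ as a sum of squares of linear functions. By lemma 1, each of them is invariant, with parameters $(Q_r,c_r,h_r)$, say. Apply lemma 5 and equation 5.2 with $x=1$. Row 1 of Table 1 gives $\sum_r|c_r|^2\ge1$. Row 3 gives
$$\frac Cm\ge\sum_r\big(|c_r|^2+4\|Q_r\|^2\big)\ge1+4s.$$

For part ii, take row 4 with $y=-1$ and add row 1 with $x=2+1/(2q)$. This table has $W=K=J=2$ and $v_1=2+2/m$. Next, take row 2 with $x=3/2$ and add row 3 with $x=1/2$. This table has $W=K=J=2$ and $v_2=2/m$. Apply lemma 6.

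For part iii, remark 2 reduces equation 5.2 to $(J+K/2)|c|^2+W|h|^2$. Row 4 with $y=-2$ has $W=9/2$ and $v=J+K/2=2-2/q$. Add row 1 so that $v_1=J+K/2=27/2$. Row 3 with $x=9/2$ has the same $W$ and the same $J+K/2$, but $v_2=3/2$. Lemma 6 gives $F\ge9$, and theorem 2 gives $F\le F_2\le9$. ∎

Theorems 1 to 3 answer the question of section 1.

**Corollary 2.** *For any balanced partition set with $n\ge4m$, $F(\mathbb S)$ is finite if and only if $\mathbb S$ is aliased. In that case,*
$$m(1+4s)\le F_2(\mathbb S)\le m(1+4s)\,\frac{n+4}{n+4-4m}.$$

## 6 Selection of the Partition Set

By corollary 2, a small alias index is desirable. The two constructions of Wang et al. (2017, section 4) attain the bound of lemma 3.

**Theorem 4.** *Assume that the blocks have equal sizes.*

*i. If $\mathbb S$ consists of all columns of an $OA(m+1,2^m)$, then $s=1/(m-1)$, $\nu=m$, and*
$$\hat V_A=\frac m{m+1}\sum_{i=1}^{m+1}(\hat\mu_{-i}-\hat\mu)^2.\tag{6.1}$$
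*Here $\hat\mu_{-i}$ is the mean of those entries of the loss table that use block $i$ neither for training nor for testing.*

*ii. If $m\ge3$ is odd and $\mathbb S$ consists of the first $m$ columns $a,b,ab,c,ac,\dots$ of the nested construction, then $s=1/(m-1)$.*

**Proof.** In part i, the vectors $1,\varepsilon_1,\dots,\varepsilon_m$ are an orthonormal basis of the vectors that are constant on blocks. Fix $l$ and put $Q_{kk'}=\langle\varepsilon_k\varepsilon_{k'},\varepsilon_l\rangle/(m-1)$. Expansion in this basis shows that $\sum_{k'}Q_{kk'}\varepsilon_{k'}$ equals $\varepsilon_k\varepsilon_l/(m-1)$ for $k\ne l$ and is zero for $k=l$. Hence $Q$ and the $l$th unit vector form a relation with $\|Q\|^2=1/(m-1)$. By lemma 3, $s=1/(m-1)$ and $\nu=m$. The contrasts are
$$T_l=\frac2{m-1}\sum_{k\ne l}\langle\varepsilon_l,e_k\rangle-\langle\varepsilon_l,e_l\rangle.$$

Let block $i$ have signs $h_{i1},\dots,h_{im}$. The entries of row $k$ that avoid this block have indicator
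$$\frac{1+h_{ik}\varepsilon_k}2-\frac{1+\sum_lh_{il}\varepsilon_l}{m+1}=\frac{m-1}{2(m+1)}\Big(1+h_{ik}\varepsilon_k-\frac2{m-1}\sum_{l\ne k}h_{il}\varepsilon_l\Big).$$
Therefore $\hat\mu_{-i}=\hat\mu-m^{-1}\sum_lh_{il}T_l$. Orthogonality of the columns gives equation 6.1.

In part ii, $\varepsilon_{2r}\varepsilon_{2r+1}=\varepsilon_1$ for $1\le r\le(m-1)/2$. Take $Q_{2r,2r+1}=Q_{2r+1,2r}=1/(m-1)$ with all other entries zero, let $c$ be the first unit vector, and apply lemma 3. ∎

**Remark 4.** Equation 6.1 is a delete-one-block jackknife that reuses existing fits, in the manner of Efron (1992). The upward bias of the jackknife is classical (Efron & Stein, 1981). For $m=3$, $\hat\mu$ is a U-statistic of degree three in the four blocks, so that case of theorem 2 can also be derived from their decomposition.

For the schemes of theorem 4,
$$m(1+4s)=\frac{m(m+3)}{m-1}=m+4+\frac4{m-1}.$$
As $n\to\infty$, the alias estimator is thus within an additive $3+4/(m-1)$ of the best factor of any estimator on any balanced set with the same $m$. Table 2 lists some values. Among quadratic estimators, the blocked $3\times2$ scheme has the smallest factor of all balanced schemes. Larger saturated arrays have a larger worst-case factor but give more degrees of freedom in corollary 1.

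Table 2: Factors for the Schemes of Theorem 4.

| $m$ | 3 | 5 | 7 | 11 | 15 |
|---|---|---|---|---|---|
| Lower bound for all estimators | 9 | 6 | 8 | 12 | 16 |
| Factor of $\hat V_A$ as $n\to\infty$ | 9 | 10 | 11.67 | 15.4 | 19.29 |

## 7 Conclusion

The overlaps of a partition set determine the variance of $m\times2$ cross validation. For balanced sets, aliasing determines whether that variance can be estimated within a universal factor, and the alias index gives the best factor of a quadratic estimator. This is a reason to use orthogonal arrays that is separate from variance reduction. They support an estimator with a two-sided guarantee for every algorithm, whereas typical random partitions of a large sample support none.

The guarantees are worst-case statements about expectations, and they concern nonnegative functions of the loss table. Coverage of intervals needs a further assumption, such as that of corollary 1. For $m>3$, the exact value of $F$ over nonquadratic estimators remains open.

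## Appendix: Proof of Theorem 2

**A.1 Reduction to Single Orders.** For $d\ge2$, write $b_d=b+r$, where $b$ is the average of $b_d$ over the $d$ choices of its test argument. Then $r$ is orthogonal to all symmetric kernels. Its $d$ versions sum to zero, so $Err'=-Er^2/(d-1)$. With $a=a_d$, the parameter vector $(w,\omega,\bar p,p,t,\delta,g)$ is thus the sum of an order-one piece and the following pieces for $d\ge2$:

- A *symmetric piece*, with $w=\bar u_dEa^2$, $\omega=u_dEa^2$, $\bar p=\bar u_{d-1}Eb^2$, $p=u_{d-1}Eb^2$, $t=u_{d-1}Eab$, and $\delta=u_{d-2}Eb^2$.
- A *residual piece*, with $w=\omega=t=0$, $\bar p=\bar u_{d-1}Er^2$, $p=u_{d-1}Er^2$, and $\delta=-u_{d-2}Er^2/(d-1)$.

In both, $g=\delta$ if $d=2$, and $g=0$ otherwise. The quantities $V,V_1,f,J,K$ are linear in the parameters, so linear inequalities can be checked piece by piece.

The order-one piece has $K=0$ and $J=V=V_1=f=E(2qa_1+b_1)^2/n\ge0$. This proves the equality statement. For the residual piece of order two, all five quantities vanish. These two pieces satisfy every bound that we sum below, and we exclude them from now on.

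We use the elementary relations
$$\bar u_2=2u_2+q^2,\qquad\bar u_d\ge2u_d+2qu_{d-1}\ \ (d\ge3),\qquad ju_j=(q-j+1)u_{j-1}.\tag{A.1}$$
The first two follow from Vandermonde's identity.

**A.2 Proof That $J+sK\ge V$.** Put $\pi=(\bar p-p)/q\ge0$. For residual pieces, equation A.1 gives $\pi=(3-1/q)|\delta|$ when $d=3$, and $\pi\ge6|\delta|$ when $d\ge4$. Thus $K=\pi+\delta\ge0$ for every piece. By lemma 3, it suffices to treat $s=1/(m-1)$, for which $1+s=1/\beta$. We have
$$J+sK-V=\beta W+2t+\delta-g+sK.$$

For the symmetric piece of order two, put $\zeta=b-qa$. Then $W=E\zeta^2/2$, $K=2Eb^2$, and $t=Eb^2-E\zeta b$. Hence
$$J+sK-V=\frac\beta2E\Big(\zeta-\frac{2b}\beta\Big)^2\ge0.$$

For $d\ge3$,
$$J+sK-V=\beta\Big(\frac w2-\omega\Big)+(2-\beta)t+\Big(\frac\beta4+s\Big)\pi+\Big(\frac1\beta-\frac\beta4\Big)\delta.\tag{A.2}$$
For a symmetric piece, equation A.1 gives $w/2-\omega\ge qu_{d-1}Ea^2$ and $q\delta\ge2u_{d-1}Eb^2$, so $(w/2-\omega)\delta\ge2t^2$. The first and last terms of equation A.2 therefore sum to at least $\sqrt{2(4-\beta^2)}\,|t|\ge2|t|$. Hence the whole expression is nonnegative.

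For a residual piece, equation A.2 equals
$$\frac{m+1}{4m(m-1)}\big[(m+1)\pi-(3m-1)|\delta|\big].$$
Orthogonality of $1,\varepsilon_1,\dots,\varepsilon_m$ implies $m+1\le4q$. Thus $(m+1)(3-1/q)\ge3m-1$, and the expression is nonnegative.

**A.3 Proof of the Upper Bounds.** Put
$$R=1+4s,\qquad\Lambda=R(m-1)-4s-4,\qquad H=\frac w2-\omega+2t+\frac pq+g.$$
Substituting $\delta=4f-4\omega-4t-p/q$ gives the identity
$$\Delta:=mRV-(J+sK)=2sH+s(w+6\omega)+\Lambda f+\Big(4\omega+2t+\frac pq+g\Big).\tag{A.3}$$
Every remaining piece has $H\ge0$:

- For a residual piece, $H=p/q$.
- For the symmetric piece of order two, $H=E(qa+2b)^2/2$.
- For a symmetric piece with $d\ge3$, $H\ge u_{d-1}E(qa+b)^2/q$.

If $m=3$, then $s=1/2$ and $\Lambda=0$. Equation A.3 becomes $\Delta=2H+8\omega\ge0$, which proves the bound $9V$.

Now let $m\ge4$. Since $\Lambda=m-5+4s(m-2)$ and $s\ge1/(m-1)$,
$$s\Lambda\ge1-\frac4{(m-1)^2}>\frac12,\qquad\Lambda+6s+4\le mR.$$
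We show that each piece satisfies
$$f\ge-V_1/q,\qquad\Delta\ge-mRV_1/q.\tag{A.4}$$

For a residual piece, equation A.1 gives
$$f=-\frac{d-2}{d-1}\cdot\frac{u_{d-2}Er^2}n,\qquad V_1=\frac{\bar u_{d-1}Er^2}n\ge\frac{qu_{d-2}Er^2}n.$$
Also $\Delta\ge\Lambda f$. Both inequalities in equation A.4 follow.

For a symmetric piece, put $\kappa=u_{d-2}+u_{d-1}/q$. If $\kappa=0$, then $f=\omega=t=0$ and $\Delta\ge0$. Otherwise define
$$Y=\frac{u_{d-1}}{\sqrt\kappa}\,a,\qquad Z=Y+\frac{\sqrt\kappa}2\,b,\qquad\eta=EY^2-\omega.$$
Then $f=EZ^2-\eta$ and $4\omega+2t=4EYZ-4\eta$. By equation A.1, $\kappa\ge du_{d-1}/q$, and therefore
$$EY^2\le\frac qd\,u_{d-1}Ea^2\le\frac w2,\qquad\eta\le\frac{d-1}d\,u_{d-1}Ea^2\le\frac w{2q}\le\frac{V_1}q.$$
This proves the first inequality in equation A.4. Inserting $w\ge2EY^2$ and $\omega=EY^2-\eta$ into equation A.3 gives
$$\Delta\ge E\big(8sY^2+4YZ+\Lambda Z^2\big)-(6s+\Lambda+4)\eta.$$
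The quadratic form is nonnegative because $8s\Lambda>4$. This proves the second inequality.

Finally, sum equation A.4 over all pieces. The first inequality gives $mV\ge V_1(1-(m-1)/q)$, so $V_1/q\le mV/(q-m+1)$ when $q\ge m$. The second then gives
$$J+sK\le mR\Big(V+\frac{V_1}q\Big)\le mR\,\frac{q+1}{q-m+1}\,V,$$
which is equation 4.4. ∎
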